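# Robust designs for experiments with long blocks: the limiting loss can be uncomputable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the errors in a complete block experiment are correlated, minimax robust designs are usually found by numerical search, and their losses appear to settle as the number of treatments grows. We ask whether these losses have a limit and whether it can be calculated. For blocks of fixed width and increasing length, the limit exists under mild conditions. However, there is a correlation matrix with algebraic entries for which the limit, in an experiment with only two blocks, is not a computable number. The same happens with stationary errors in a fixed number of blocks that are three plots wide. Both results hold for the D- and A-criteria and with arbitrarily weak correlations. In these experiments the losses have no computable rate of convergence, and no algorithm can generate lower bounds approaching their limit.

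## 1 Introduction

Consider an experiment comparing $t$ treatments in $b$ complete blocks, analyzed with the model
$$y=X\mu+U\beta+e, \tag{1}$$
where $\mu$ contains the treatment means and $\beta$ the fixed block effects. If the errors within a block are correlated, the precision of the estimated means depends on which treatments are placed near each other.

Designs for correlated errors were studied by Williams (1952), Kiefer and Wynn (1981), Martin (1986) and Kunert (1987), among others. Exact optimality results typically rest on neighbour balance, which requires $b$ to grow with $t$. Wiens and Zhou (2008) and Ou and Zhou (2009) let the covariance matrix range over a neighbourhood and minimized the maximum loss.

Mann, Edwards and Zhou (2016) extended the minimax approach to experiments with blocks and searched for designs by simulated annealing. Their Example 4 has two blocks, each two plots wide, and reports the losses
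$$0.59115,\quad 0.58950,\quad 0.58823,\quad 0.58734,\quad 0.58662$$
for $t=10,12,\ldots,18$. Does such a sequence converge, and can its limit be obtained from the correlation structure? The limit would be the natural benchmark for a trial with many treatments and few replicates.

In this paper we show that the limit exists but need not be computable. A real number is *computable* if some algorithm approximates it to any requested accuracy. Thus we exhibit one fixed error process for which no algorithm does this, whatever its running time.

Earlier hardness results for optimal designs, such as Welch (1982) and Bansal and Xu (2026), concern finite problems that a complete search solves. The closest results to ours are in graph limit theory. Csóka (2011) proved that an exact question about local statistics of graphs is undecidable. In refuting the Aldous–Lyons conjecture, Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025) showed that a family of optimization problems over permutations cannot even be solved approximately. Lyons, Terlov and Vidnyánszky (2025) showed that the size of a graph needed to approximate local statistics has no computable bound.

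Our proof starts from the theorem of Bowen et al. We pass from their family to a single problem, and then reproduce its optimum exactly in an experiment where every allocation of treatments is allowed.

Section 2 defines the loss and shows that it converges. Section 3 develops the permutation problem. Section 4 turns it into correlation matrices and states the main results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Linear model and minimax loss

### 2.1 Model and estimator

Each block has $m$ rows and $n$ columns of plots, numbered row by row, and $t=mn$. A design $X$ is a stack of $t\times t$ permutation matrices $X_1,\ldots,X_b$. The block effects sum to zero, so $U$ has $b-1$ columns and $X^\top U=0$. Put $Z=(X,U)$.

Let $V_{j0}$ be the assumed correlation matrix of block $j$, and $V_0=V_{10}\oplus\cdots\oplus V_{b0}$. The modified generalized least squares estimator (MGLSE) is $(Z^\top V_0^{-1}Z)^{-1}Z^\top V_0^{-1}y$.

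As in the example quoted above, the blocks are uncorrelated, and the true covariance matrix $R_j$ of block $j$ satisfies $0\le R_j\le(1+\alpha)\sigma^2V_{j0}$. By Theorem 1 of Mann, Edwards and Zhou (2016), the maximum losses of the MGLSE of $\mu$ are
$$\phi_D(X)=\det C_\mu,\qquad \phi_A(X)=\operatorname{tr}C_\mu,$$
where $C_\mu$ is the leading $t\times t$ submatrix of $(1+\alpha)\sigma^2(Z^\top V_0^{-1}Z)^{-1}$. The case $\alpha=0$ is ordinary generalized least squares. The scalar factor does not affect the designs, so we set $(1+\alpha)\sigma^2=b$.

### 2.2 The loss for long blocks

With $b$ and $n$ fixed, define
$$\ell_m=\min_X\phi_D(X)^{1/t}\qquad\text{or}\qquad \ell_m=\min_X\phi_A(X)/t,$$
according to the criterion. Correspondingly, let $\psi(x)=-\log x$ or $\psi(x)=1/x$. The block effects turn out to be negligible, and the quantity to minimize is $\operatorname{tr}\psi(M(X))$, where
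$$M(X)=\frac1b\sum_{j=1}^bX_j^\top V_{j0}^{-1}X_j .$$

**Theorem 1.** *Suppose that in each block the correlation between plots $(k,s)$ and $(k',s')$ depends only on $k-k'$, $s$ and $s'$, and vanishes for $|k-k'|>q$. Suppose also that the eigenvalues of all $V_{j0}$ lie in a fixed interval $[1/c,c]$. Then $\ell=\lim_m\ell_m$ exists for both criteria. If $q=0$, then $\ell=\inf_m\ell_m$.*

The proof is in the Appendix. The theorem covers the example quoted in Section 1, where $q=1$ and the eigenvalues lie between $0.4$ and $1.6$.

### 2.3 An example

Let $b=n=2$, with uncorrelated rows and correlation $\rho\in(0,1)$ within a row. Joining treatments that share a row divides them into cycles of even length. A cycle of length $2j$ contributes to $\det M(X)$ the factor
$$\left\{\frac{1+\sqrt{1-\rho^2}}{2(1-\rho^2)}\right\}^{2j}(1-\vartheta^{2j})^2,\qquad \vartheta=\frac{\rho}{1+\sqrt{1-\rho^2}} .$$
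Long cycles are therefore best, and $\ell=2(1-\rho^2)/(1+\sqrt{1-\rho^2})$ for the D-criterion.

Here the loss depends on one list of cycle lengths. With wider rows it can be made to depend on the cycle lengths of prescribed products of several permutations.

## 3 A permutation problem

### 3.1 Tests

An *action* is a nonempty finite set $\Omega$ together with a permutation of $\Omega$ for each of finitely many symbols, called generators. A *word* $w$ is a product of generators and their inverses, and $xw$ is the image of $x\in\Omega$ under $w$. At a point $x$, let $[w]$ be the indicator of $xw=x$. Its average over $\Omega$ is $\operatorname{fix}(w)$.

A *local function* is a function of finitely many indicators $[w]$. A *test* is a local function with values 0 and 1, and its *value* is the supremum of its average over all actions. We use the following result.

**Theorem A** (Bowen, Chapman, Lubotzky and Vidick, 2024, Theorems 7.3 and 7.4; Bowen, Chapman and Vidick, 2025). *There is an algorithm that converts any Turing machine into a test whose value is 1 if the machine halts, and is less than 1 otherwise.*

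Those authors work with the sofic value of a probability distribution on finitely many conditions. The conjunction of the conditions of positive probability is a test in our sense, and it has value 1 exactly when the sofic value is 1.

### 3.2 A single problem with an uncomputable optimum

**Lemma 1.** *There is an integer-valued local function $F$ such that the infimum $\omega$ of its average over all actions is not computable.*

The proof adds up the contributions of all tests with geometric weights, as in the classical example of Specker (1949). Running computations by fixed local rules is familiar from tiling problems; see Hochman and Meyerovitch (2010). The point requiring care is that breaking the rules must never be profitable.

**Lemma 2.** *There are words $w_1,\ldots,w_s$ and integers $c_1,\ldots,c_s$ such that*
$$\omega=\inf_\Omega\sum_{i=1}^sc_i\operatorname{fix}(w_i).$$
*For any $p$, the infimum is unchanged if we require every cycle of every $w_i$ to have length 1 or at least $p$.*

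The auxiliary generators in this proof adapt the controlled sign flips of Bowen et al. Both lemmas are proved in the Appendix.

## 4 Construction of the correlation matrices

### 4.1 Encodings

Let $g_1,\ldots,g_h$ be the generators in Lemma 2, and put $g_0=1$. By inserting $g_0$ and pairs $g_ag_a^{-1}$, write each word as
$$g_{a_1}g_{a_2}^{-1}\cdots g_{a_{r-1}}g_{a_r}^{-1}, \tag{2}$$
with the same even $r\ge4$ and with all of $0,\ldots,h$ occurring.

For each word take three *polygons*, all vertex-disjoint. A polygon for (2) has vertices $u_1,\ldots,u_r$ in cyclic order, with labels $a(u_i)=a_i$. Its edges $u_1u_2,u_3u_4,\ldots$ are *odd*, and the others are *even*.

Let $\Gamma$ be a finite set containing these vertices. Let $Q$ be a symmetric matrix indexed by $\Gamma$ and supported on the diagonal and the polygon edges. Assign permutations $\pi_{uv}=\pi_{vu}^{-1}$ of a set $\Omega$ to the edges, as in Gross and Tucker (1977). The resulting *lift* of $Q$ is indexed by $\Gamma\times\Omega$. It has diagonal entry $Q_{uu}$ at $(u,x)$, entry $Q_{uv}$ between $(u,x)$ and $(v,x\pi_{uv})$, and zeros elsewhere. For an action $\Omega$, we call it an *$\Omega$-lift* if the product $\pi_{u_1u_2}\cdots\pi_{u_ru_1}$ around each polygon is conjugate to the permutation given by its word.

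From now on the rows are uncorrelated, so $V_{j0}=I_m\otimes\Sigma_j$. If $A$ is a small symmetric matrix with zero diagonal, there is a unique small diagonal $D$ for which $(I+A+D)^{-1}$ has unit diagonal. This follows from the implicit function theorem, which also shows that $D$ is smooth in $A$ and is $O(\|A\|^2)$. Using these corrections, we take
$$\Sigma_j^{-1}=I+\varepsilon(KH_j+L_j)+D_j. \tag{3}$$
Here $H_j$ and $L_j$ are symmetric $n\times n$ matrices with zero diagonal. The $H_j$ are fixed and rational. The $L_j$ are linear functions, with rational coefficients, of a symmetric matrix $L$ supported on the polygon edges.

Write
$$M(X)=\varepsilon KH(X)+M_0(X),\qquad H(X)=\frac1b\sum_jX_j^\top(I_m\otimes H_j)X_j .$$
Call a treatment *good* if its row of $H(X)$ is zero, and let $\nu(X)$ count the other treatments. Finally put $Q=I+\varepsilon L+D_\Gamma$, where $D_\Gamma$ is diagonal and each of its entries is the average of a fixed list of entries of the $D_j$.

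These choices form an *encoding* if the following hold, up to relabelling of the treatments.

**(E1)** For every action there is a design with $H(X)=0$ such that $M_0(X)$ is an $\Omega$-lift of $Q$, where $\Omega$ consists of one or two copies of that action.

**(E2)** For every design with $t$ divisible by $|\Gamma|$, there is an action $\Omega$ such that $M_0(X)$ differs from an $\Omega$-lift of $Q$ in at most $C\nu(X)$ rows. The constant $C$ does not depend on $X$, $m$, $L$, $K$ or $\varepsilon$.

**Lemma 3.** *Given an encoding and either criterion, there are $K$, $L$ and $\varepsilon$ for which the $\Sigma_j$ in (3) have algebraic entries and $\ell$ is not computable. The $\Sigma_j$ can be taken arbitrarily close to the identity.*

### 4.2 Theoretical properties

Two different encodings give the main results.

**Theorem 2.** *For each of the D- and A-criteria there are an integer $n$ and an $n\times n$ correlation matrix $\Sigma$ with algebraic entries such that, for*
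$$b=2,\qquad V_{10}=V_{20}=I_m\otimes\Sigma,$$
*the limit $\ell$ is not computable. With $n$ fixed, $\Sigma$ can be taken arbitrarily close to the identity.*

The proof is in the Appendix. Two is the smallest possible number of blocks, since all designs in one block are equivalent. The estimator also matters. For ordinary least squares in the same experiment, Theorem 2 of Mann, Edwards and Zhou (2016) gives the minimax D-loss $(\det\Sigma)^{1/n}$ for every $m$.

The errors in Theorem 2 need not be stationary across a row. With more blocks, short rows and stationary errors suffice.

**Theorem 3.** *For each of the D- and A-criteria there are an integer $b$ and algebraic numbers $\rho_j,\rho_j'$ such that, for $n=3$ and*
$$V_{j0}=I_m\otimes\begin{pmatrix}1&\rho_j&\rho_j'\\ \rho_j&1&\rho_j\\ \rho_j'&\rho_j&1\end{pmatrix},\qquad j=1,\ldots,b,$$
*the limit $\ell$ is not computable. With $b$ fixed, the correlations can be taken arbitrarily small.*

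### 4.3 Consequences for finding robust designs

**Theorem 4.** *For the experiments in Theorems 2 and 3:*

*(i) $\ell$ is transcendental.*

*(ii) There is no computable sequence of positive rationals $e_m\to0$ with $\ell_m-\ell=O(e_m)$.*

*(iii) If an algorithm lists rational numbers, each a lower bound for $\ell_m$ for all large $m$, then their supremum is strictly less than $\ell$.*

By (ii), the error made in using $\ell_m$ for the limit is not even $O(1/\log\log m)$. Part (iii) applies to all such bounds provable in any sound, effectively axiomatized theory, since its proofs can be listed. A fixed gap therefore separates those bounds from the loss of every design.

## 5 Conclusion

The minimax loss of the MGLSE converges as the blocks grow longer, and each term of the sequence can be found by complete search. Nevertheless, the limit can be uncomputable for one fixed, weakly correlated error process. A method for evaluating such limits must therefore use special properties of the process.

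The values of $n$ in Theorem 2 and $b$ in Theorem 3 are very large, and we have not tried to reduce them. Our results do not decide whether the nearest neighbour limit in Section 1 is computable. It is also open whether uncomputability can occur with two blocks and stationary errors together.

## Appendix: Proofs

**Proof of Theorem 1:** If two symmetric matrices with spectra in $[1/c,c]$ differ by a matrix of rank $k$, interlacing shows that their values of $\operatorname{tr}\psi$ differ by at most $k\{\psi(1/c)-\psi(c)\}$.

The spectrum of $M(X)$ lies in $[1/c,c]$. So does that of $C_\mu$, since $X^\top X=bI$, $X^\top U=0$ and $c^{-1}Z^\top Z\le Z^\top V_0^{-1}Z\le cZ^\top Z$. By the Schur complement formula, $M(X)-C_\mu^{-1}$ is positive semidefinite of rank at most $b-1$. Hence $\log\phi_D$, or $\phi_A$, exceeds $\operatorname{tr}\psi(M(X))$ by a bounded nonnegative amount.

Put $\Psi_m=\min_X\operatorname{tr}\psi(M(X))$. Stack two designs having $m$ and $m'$ rows and disjoint sets of treatments. Deleting the correlations across the join changes each $V_{j0}$, and hence its inverse, by rank at most $2qn$. Thus $\Psi_{m+m'}\le\Psi_m+\Psi_{m'}+C$, with $C=0$ if $q=0$. By Fekete's lemma $\Psi_m/(mn)$ converges, and it converges to its infimum if $q=0$. Its limit is $\log\ell$ for the D-criterion and $\ell$ for the A-criterion. ∎

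**Proof of Lemma 1:**

*Step 1: Three generators suffice in Theorem A.* Given a test in $g_1,\ldots,g_h$, where we may assume $h\ge3$, substitute $g_i=a_1^ia_2a_1^{-i}$. Call $x$ marked if $xa_3=x$. The new test requires one of $xa_1,\ldots,xa_1^h$ to be marked. If $x$ is marked, it also requires that all $xg_i$ be marked and that the old test hold at $x$.

An old action gives a new one on $\Omega\times\mathbb Z_h$. Here $a_1$ shifts the sheets, $a_2$ acts as $g_i$ on sheet $i$, and $a_3$ fixes sheet 0 and cycles the others. The passing fraction does not decrease.

Conversely, suppose the new test fails on a fraction $\delta$. A fraction at least $(1-\delta)/h$ is marked. Changing each $g_i$ at no more than $\delta|\Omega|$ marked points makes it a permutation of the marked set, on which the old test fails at $O(\delta)|\Omega|$ points. So one test has value 1 exactly when the other does.

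*Step 2: Programs.* Let the digits 1 to 6 denote the *letters* $a_i^{\pm1}$, and let 7, 8, 9 denote "$=$", "$\ne$" and "end". Read the decimal digits of an integer $N\ge0$ from right to left as a program.

Fix an action of $a_1,a_2,a_3$ and a set $G\subseteq\Omega$ of *live* points. The run from $x$ has a cursor, initially at $x$, and a flag, initially down. Before each step, if the cursor is outside $G$, the run becomes permanently *excused*, although it continues. The steps are as follows.

- A letter moves the cursor by that permutation, and 0 does nothing.
- The symbol "$=$" raises the flag if the cursor is at $x$, and "$\ne$" raises it if the cursor is not at $x$. Both then return the cursor to $x$.
- At "end", the run *fails* if the flag is down and the run is not excused. The flag is then lowered.

Call $G$ *admissible* if no run fails. Let $\kappa_N$ be the supremum of $|G|/|\Omega|$ over all actions and admissible sets.

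A test in conjunctive normal form gives a program $N$, with "end" after each clause. The set of passing points is admissible. Conversely, the cursor position at each step is a permutation of $x$, so an admissible $G$ excuses only $O(|\Omega\setminus G|)$ runs, and all other starting points pass. Thus the test has value 1 exactly when $\kappa_N=1$.

Put $\kappa=\sum_N2^{-N}\kappa_N$. Enumeration approximates all $\kappa_N$ from below. If $\kappa$ were computable, subtracting the other terms would also approximate each $\kappa_N$ from above. We could then list the $N$ with $\kappa_N<1$, and by Theorem A list the machines that never halt. This is impossible, so $\kappa$ is not computable.

*Step 3: The function $F$.* We may give the points colours from a finite set. Indeed, a bit at $x$ can be stored as $[z]$ for an extra generator $z$, and every assignment of bits is realized on two copies of an action.

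Use generators $T,S,P,Y_1,Y_2,a_1,a_2,a_3$. A colour consists of a kind (head, body or idle), a digit $d$, a carry $c\in\{0,1\}$, a tag in $\{1,2\}$, a live bit, and a state recording the flag and whether a run is excused. Call $x$ *last* if $xT$ is a head. At each point $x$ that is not idle, impose these rules.

**(R1)** $xT$ is not idle, and has the same live bit as $x$ unless $x$ is last.

**(R2)** If $x$ is a head and last, then $d(x)=0$ and none of $xS,xS^2,xS^3$ is both a head and last. If $x$ is last but not a head, then $d(x)=c(x)$.

**(R3)** Suppose $x$ is not last, and let $i=1,2$. Then $xY_i$ is last exactly when $xT$ is last; $xY_iT=xTY_i$ unless $xT$ is last; and
$$d(x)+10c(xT)=d(xY_i)+c(x).$$
If $x$ is also a head, then $c(x)=1$ and $xY_i$ is a head with tag $i$.

**(R4)** For each letter $a$, we have $xaT=xTa$. The points $x$ and $xa$ have the same kind and digit, and one is last exactly when the other is.

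**(R5)** If $x$ is a head, then $xP=x$ and its state is the initial state. If $x$ is not last, then $xTP$ equals $xPaT$ when $d(x)$ is a letter $a$, equals $xT$ when $d(x)$ is "$=$" or "$\ne$", and equals $xPT$ otherwise.

**(R6)** Perform step $d(x)$ from the state of $x$, regarding the cursor as live if $xP$ is live, and as at its start if $xP=x$. This step does not fail and, unless $x$ is last, produces the state of $xT$.

Define
$$F(x)=3\cdot\mathbf 1\{\text{a rule is broken at }x\}-\mathbf 1\{x\text{ is a live head}\}.$$
We show that $\omega=-\kappa/4$.

*Step 4: Lower bound.* The *string* of a head $x_0$ consists of the points $x_k=x_0T^k$, up to and including the first one that is last. Its *number* is $\sum_kd(x_k)10^k$. Strings are disjoint, and we call one *valid* if no rule is broken on it. Let $\Omega_N$ be the set of strings with number $N$, and let $v_N$ of them be invalid.

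By (R2) and (R3), a valid string of length at least 2 and number $N$ determines two strings of number $N-1$, with heads $x_0Y_1$ and $x_0Y_2$. The tags and the injectivity of the $Y_i$ make all these strings distinct. A valid string of length 1 has number 0, and by (R2) there are at most $|\Omega|/4$ of them. Hence
$$|\Omega_0|\le|\Omega|/4+v_0,\qquad |\Omega_N|\le|\Omega_{N-1}|/2+v_N. \tag{4}$$

By (R4), each letter maps a valid string, in order, onto a string with the same digits. Thus each $a_i$ induces a partial bijection of $\Omega_N$ whose domain and range contain all valid strings. Extend it to a permutation.

Let $G_N$ be the set of valid live strings, and run program $N$ from $(x_k)\in G_N$. Induction using (R1) and (R4)–(R6) shows that, as long as the cursor has stayed in $G_N$, the point $x_kP$ is in position $k$ of the string under the cursor, and $x_k$ records the state of the run. By (R6) the run cannot fail before it is excused. So $G_N$ is admissible.

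By (4), the number of live heads is now at most
$$\sum_N(\kappa_N|\Omega_N|+v_N)\le\kappa|\Omega|/4+3\sum_Nv_N.$$
Rules are broken at no fewer than $\sum_Nv_N$ points, so the average of $F$ is at least $-\kappa/4$.

*Step 5: Upper bound.* For $N\le N_0$, choose actions $\Omega_N$ with admissible sets $G_N$ of density close to $\kappa_N$. By taking copies, arrange that $|\Omega_N|=2^{-N}|\Omega_0|$.

Replace each element of $\Omega_N$ by a $T$-cycle of length $N+1$ forming a string with number $N$, live if the element is in $G_N$. Let the $a_i$ permute these strings, and let $P$ and the states record the runs. Let $Y_1,Y_2$ match $\Omega_N$ with the two halves of $\Omega_{N-1}$, with tags and carries as in (R3).

This uses fewer than $|\Omega_0|\sum_{N\ge0}(N+1)2^{-N}=4|\Omega_0|$ points. Add idle points to reach that total, and let $S$ have cycles of length 4, each containing one string of number 0. Extend all partial bijections to permutations. No rule is broken, and the average of $F$ is $-\frac14\sum_{N\le N_0}2^{-N}|G_N|/|\Omega_N|$. This can be made arbitrarily close to $-\kappa/4$. ∎

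**Proof of Lemma 2:** Add a generator $J$ and, for each word $u$ on which $F$ depends, generators $z_u,z_u',z_u''$. Make a list, of length $k$ say, of all the words
$$z_u,\quad z_u',\quad z_u'',\quad uz_u'u^{-1},\quad uz_u''u^{-1}.$$
For a subset $B$ of the list, let $z_B$ be its product in the listed order. We define three penalties at a point $x$, each an integer combination of indicators. Constants are multiples of the indicator of the empty word. The first two are
$$f_1=\sum_{i=1}^{k+1}[J^i],\qquad f_2=\sum_B\Big(1-\sum_{i=0}^k[z_BJ^{-i}]\Big)+\sum_z\big(1-[z^{-1}]-[z^{-1}J]\big),$$
where $z$ runs over the list.

If $f_1=0$, every summand of $f_2$ is nonnegative. If also $f_2=0$, then $xz_B\in\{x,xJ,\ldots,xJ^k\}$ and $xz^{-1}\in\{x,xJ^{-1}\}$. These two points coincide only when both equal $x$, so induction gives
$$[z_B]=\prod_{z\in B}[z]. \tag{5}$$
At such a point, every integer-valued function of the listed indicators is an integer combination of the $[z_B]$. Using this representation for the last term, put
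$$f_3=\sum_u\Big([z_u]-[uz_u]+[uJ]+\mathbf 1\big\{[z_u]=0,\ [z_u']=[uz_u'u^{-1}],\ [z_u'']=[uz_u''u^{-1}]\big\}\Big).$$

Suppose $f_1=f_2=0$. If $[z_u]=1$, the summand for $u$ is $1-[u]+[uJ]$. If $[z_u]=0$, then $[uz_u]=[uJ]$, and the summand is the final indicator, which equals 1 when $xu=x$. Thus $f_3\ge0$, and $f_3=0$ forces $[z_u]=[u]$ for all $u$.

Let $f_0$ be $F$ with each $[u]$ replaced by $[z_u]$, expanded using (5). Choose sufficiently large integers $\Lambda_3$, $\Lambda_2$ and $\Lambda_1$, in that order. Then
$$\sum_ic_i[w_i]:=f_0+\Lambda_1f_1+\Lambda_2f_2+\Lambda_3f_3\ \ge\ F \tag{6}$$
at every point of every action.

Conversely, take an action $\Omega$ of the original generators and a prime $p>k+1$. On $\Omega\times\mathbb Z_p$, let those generators act on the first coordinate, and let $J$ add 1 to the second. Each other new generator acts on each fibre $\{x\}\times\mathbb Z_p$ as either the identity or $J$. Let $z_u$ be the identity exactly when $xu=x$. Choose $z_u',z_u''$ so that their pair of choices differs at $x$ and $xu$ whenever $xu\ne x$. This is possible because every cycle can be properly coloured with three colours.

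All penalties now vanish, so (6) is an equality. The words $uJ$ and $uz_u$ add 1 to the second coordinate of every point they move. Every other word in (6) acts on each fibre as a power of $J$. Hence every cycle length is 1 or a multiple of $p$. ∎

**Proof of Lemma 3:** On the three polygons of $w_i$, give one edge the weight $2+\eta_i$, $-1$ and $-1$, respectively, where $|\eta_i|\le1/2$. Give all other polygon edges weight 1. This defines $L$. The estimates below are uniform in $\eta$, and $C$ denotes constants depending only on the encoding.

*Step 1: No design does better than all lifts.* Assume $K\ge1$ and $K^2\varepsilon\le1$, so that $\|D_j\|\le C\varepsilon$. Take a design and the lift $\widetilde Q$ supplied by (E2). Put $\nu=\nu(X)$, $E=M(X)-I$ and $E'=\widetilde Q-I$. Then
$$E=E'+\varepsilon KH(X)+\Delta,$$
where $\|E'\|,\|\Delta\|\le C\varepsilon$, $\|H(X)\|\le C$, and both $\Delta$ and $H(X)$ have rank at most $C\nu$.

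The ratio $\operatorname{tr}M(X)/t$ is the same for all designs, so (E1) gives $\operatorname{tr}E=\operatorname{tr}E'$. The entries of $H(X)$ lie in a fixed finite set, so $\operatorname{tr}H(X)^2\ge\nu/C$. Bounding traces by rank times norm, we obtain
$$\operatorname{tr}E^2-\operatorname{tr}E'^2\ge\varepsilon^2\nu(K^2/C-CK),\qquad |\operatorname{tr}E^k-\operatorname{tr}E'^k|\le C\nu k(CK\varepsilon)^k .$$
The Taylor coefficients of $\psi(1+x)$ have modulus at most 1, and the quadratic one is at least $1/2$. Fix a large integer $K$. For all sufficiently small $\varepsilon$, independently of the design,
$$\operatorname{tr}\psi(M(X))\ge\operatorname{tr}\psi(\widetilde Q). \tag{7}$$

*Step 2: The loss of a lift.* Restrict $Q$ to one polygon, and let $q$ be the product of its edge entries. Multiply the two entries of one edge by $\zeta$ and $\bar\zeta$, where $|\zeta|=1$, and call the result $Q_\zeta$. Since $r$ is even,
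$$\det(Q_\zeta+xI)=f(x)-q(\zeta+\bar\zeta)=\gamma(1-\theta\zeta)(1-\theta\bar\zeta).$$
Here $f$ is a polynomial independent of $\zeta$, $\gamma=(f+\sqrt{f^2-4q^2})/2$ and $\theta=q/\gamma$.

A cycle of length $j$ of the polygon's word gives a component of the lift unitarily equivalent to $\bigoplus_{\zeta^j=1}Q_\zeta$. After adding $xI$, its determinant is $\gamma^j(1-\theta^j)^2$. Take the negative logarithm, or the logarithmic derivative, at $x=0$. The component contributes $j\tau+\varphi(j)$ to $\operatorname{tr}\psi$, where
$$\begin{aligned}\tau&=-\log\gamma,&\varphi(j)&=-2\log(1-\theta^j)&&\text{for D},\\ \tau&=\gamma'/\gamma,&\varphi(j)&=2j\tau\theta^j/(1-\theta^j)&&\text{for A}.\end{aligned}$$
Let $\Phi_i$ be the sum of the three functions $\varphi$ belonging to $w_i$. Every $\Omega$-lift satisfies
$$\operatorname{tr}\psi(\widetilde Q)=|\Omega|\tau_0+\sum_i\ \sum_{\text{cycles }O\text{ of }w_i}\Phi_i(|O|), \tag{8}$$
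where $\tau_0$ is the sum of all the $\tau$ and of $\psi(Q_{uu})$ over vertices outside the polygons.

*Step 3: Choosing the weights.* As $\varepsilon\to0$, we have $\gamma\to1$ and $\gamma'\to r$ at $x=0$. So for small $\varepsilon$, the first $\theta$ of each word is positive and at least $1.4$ times the modulus of each of the other two. All three $\varphi(j)$ are positive for even $j$. For odd $j\ge3$ the first outweighs the other two, because $1.4^3>2$. Therefore
$$\Phi_i(j)\ge0\quad(j\ge2),\qquad \Phi_i(j)\to0\quad(j\to\infty). \tag{9}$$

Also, $\Phi_i(1)=2r_0\varepsilon^r\{\eta_i+o(1)\}$, where $r_0=1$ for D and $r_0=r$ for A. Fix a small rational $\varepsilon$. For sufficiently small $\delta>0$, the continuous function $\Phi_i(1)-c_i\delta$ is positive on the face $\eta_i=1/2$ and negative on the face $\eta_i=-1/2$. The Poincaré–Miranda theorem gives an $\eta$ with
$$\Phi_i(1)=c_i\delta,\qquad i=1,\ldots,s. \tag{10}$$

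Choose $e^\delta$ rational for D, and $\delta$ rational for A. Then (10), exponentiated in the first case, and the conditions defining the small $D_j$ describe a nonempty semialgebraic set over the rationals. Such a set contains an algebraic point. At that point the $\Sigma_j$ are algebraic and $\tau_0$ is computable.

By (7)–(10) and Lemma 2,
$$\Psi_m/t\ge(\tau_0+\delta\omega)/|\Gamma|$$
whenever $|\Gamma|$ divides $t$. Applying (E1) to the actions with long cycles in Lemma 2 gives designs arbitrarily close to this bound. Since $\Psi_m/t$ converges to its infimum, $\log\ell$ or $\ell$ equals $(\tau_0+\delta\omega)/|\Gamma|$. By Lemma 1, $\ell$ is not computable. ∎

**Proof of Theorem 2:** For each label $a=0,\ldots,h$, add a centre and two further vertices with label $a$. Together with the polygon vertices they form $\Gamma$. Join each centre to all other vertices with its label. Give the edges of these stars distinct positive integer weights, and let $H_0$ be the weighted adjacency matrix.

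Index the columns of a block by $\Gamma\times\{+,-\}$, so that $n=2|\Gamma|$, and set
$$H_1=H_2=H_0\oplus(-H_0),\qquad L_1=L_2=2(L^{\rm even}\oplus L^{\rm odd}),$$
where $L^{\rm even}$ and $L^{\rm odd}$ are the parts of $L$ on the even and odd edges. Then $\Sigma_1=\Sigma_2$. Write $D_1=D_2=D^+\oplus D^-$ and $D_\Gamma=(D^++D^-)/2$.

For (E1), take an action on $\{1,\ldots,m\}$ and treatments $(u,x,j)$ with $u\in\Gamma$, $1\le x\le m$ and $j=1,2$. Place $(u,x,j)$ in row $x$, column $(u,+)$ of block $j$, and in row $xg_{a(u)}$, column $(u,-)$ of the other block. The stars cancel, so $H(X)=0$. For each $j$, the matrix $M_0(X)$ restricts to the lift with
$$\pi_{uv}=1\ \text{ on even edges},\qquad \pi_{uv}=g_{a(u)}g_{a(v)}^{-1}\ \text{ on odd edges}. \tag{11}$$
The product around each polygon is its word (2).

For (E2), take any design. The two blocks together have $2m$ positive and $2m$ negative half-rows, each containing a copy of every star. Consider a star in a positive half-row whose treatments are all good. Each of its edges is cancelled in the other block, necessarily by the same edge of $\Gamma$ in a negative half-row. The central treatment lies on at least two of these edges, so it is again at the centre. Hence the treatments of the star occupy the corresponding positions of a single negative half-row.

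For each label $a$, this gives a partial bijection from positive to negative half-rows, undefined at no more than $2\nu(X)$ of them. Extend it to a bijection $g_a$, and identify the two sets of half-rows through $g_0$. This defines an action $\Omega$.

Give a treatment in a matched star the name $(u,x)$ if it occupies position $u$ of the positive half-row $x$. Assign the remaining names arbitrarily. Then $M_0(X)$ agrees with the lift (11), except in the rows of unmatched treatments and of their neighbours in either matrix. There are $O(\nu(X))$ such rows, and Lemma 3 applies. ∎

**Proof of Theorem 3:**

*Step 1: Triangles.* Let $\Gamma_0$ consist of the polygon vertices, the labels $0,\ldots,h$, and two vertices $o_+,o_-$. List the following triangles:

- $\{u,a(u),o_+\}$ and $\{u,a(u),o_-\}$ for each polygon vertex $u$;
- $\{u,v,o_+\}$ for each even edge $uv$, and $\{u,v,o_-\}$ for each odd edge.

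Permutations $\pi_{uv}=\pi_{vu}^{-1}$ *close* a triangle $\{u,v,w\}$ if $\pi_{uv}\pi_{vw}=\pi_{uw}$. Put $g_a=\pi_{o_+a}\pi_{ao_-}$, renumbering the points over $o_-$ so that $g_0=1$. If all listed triangles close, then $\pi_{o_+u}\pi_{uo_-}=g_{a(u)}$, and the product around each polygon is conjugate to (2).

Every action arises in this way. Use (11), set $\pi_{uo_-}=g_{a(u)}$ and $\pi_{ao_-}=g_a$, and use the identity on all other pairs.

*Step 2: The blocks.* Let $m_0=|\Gamma_0|\ge4$ and $\Gamma=\Gamma_0\times\{1,2,3\}$, with the polygons in the first copy. Take one block $j$ for each of the following graphs $G_j$ on $\Gamma$:

- every matching with $m_0$ edges;
- every *path factor*, meaning a partition into paths on three vertices;
- for each listed triangle, the *triangle factor* formed by its three copies and the triangles $\{v\}\times\{1,2,3\}$ for all other $v\in\Gamma_0$.

No edge belongs to all the triangle factors, since every vertex of $\Gamma_0$ is in a listed triangle and no pair is in all of them.

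In the three cases, let $A_j$ be the $3\times3$ adjacency matrix of the edge $\{1,3\}$, the path with middle vertex 2, and the triangle, respectively. Two treatments are *adjacent* in block $j$ if they share a row and their columns are joined in $A_j$.

For each pair $e$ in $\Gamma$, let $\chi_e\in\{0,1\}^b$ indicate the graphs containing $e$, and let $\mathcal S$ be the span of these vectors. Any two pairs can each be completed to a matching by the same $m_0-1$ edges. Consequently, if $\sum_e\xi_e\chi_e=0$, then $\xi$ is constant and hence zero. So the $\chi_e$ are linearly independent.

Choose a rational vector $(h_j)$ orthogonal to $\mathcal S$ but to none of the finitely many 0–1 vectors outside $\mathcal S$, and set $H_j=h_jA_j$. By independence we can choose $\lambda_j$, linear in $L$ with rational coefficients, such that $b^{-1}\sum_{j:\,uv\in G_j}\lambda_j=L_{uv}$ for all pairs. Set $L_j=\lambda_jA_j$.

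By uniqueness, $D_j$ has all the symmetries of $A_j$. Thus $\Sigma_j$ has the form stated in the theorem, and each entry of $D_j$ is determined by the degree of its position. Let $(D_\Gamma)_{uu}$ be the average over $j$ of the entry corresponding to the degree of $u$ in $G_j$.

For (E1), use the permutations of Step 1 within each copy of $\Gamma_0$, and the identity between copies. Every $G_j$ lifts to a graph of the same kind on $\Gamma\times\Omega$, which gives a layout of block $j$ in $m_0|\Omega|$ rows. The blocks in which two treatments are adjacent are indicated by $0$ or by some $\chi_e$. Hence $H(X)=0$, and $M_0(X)$ is the required lift.

*Step 3: A fact about matchings.* Suppose that weights $\xi_e$ sum to 0 or 1 on every matching with $m_0$ edges. We claim that
$$\xi=\mathbf 1_B\qquad\text{or}\qquad\xi=1/m_0-\mathbf 1_B, \tag{12}$$
where $B$ contains no two disjoint pairs. Such a $B$ lies in a star or a triangle.

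The common completion in Step 2 shows that $\xi$ takes at most two values, differing by 1. Suppose each value occurred on two disjoint pairs. Since $m_0\ge4$, a common completion by $m_0-2$ edges would then give sums differing by 2. So $\xi$ is a constant plus or minus $\mathbf 1_B$, with $B$ as stated. Some matching avoids $B$ and, if $B$ is nonempty, some matching meets it once. This gives (12).

*Step 4: Verification of (E2).* In any design, let the *pattern* of two treatments be the 0–1 vector of blocks in which they are adjacent. If $x$ is good, all its patterns lie in $\mathcal S$. So does their sum, which is the vector of degrees of $x$. Its entries are 0 or 1 in matching blocks, 1 or 2 in path blocks, and 2 in triangle blocks.

Apply (12) to the coefficients of this sum. In the second case, the path blocks force $|B|\le1$. The triangle blocks then require an edge common to all triangle factors, which is impossible. In the first case, $B$ meets every path factor. A triangle or a proper subset of a star can be avoided by a path factor, so $B$ is the full star of some $v\in\Gamma$. We call $v$ the *type* of $x$. In every block, $x$ has the degree that $v$ has in $G_j$.

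Each pattern at $x$ vanishes on the matchings that miss $v$. It cannot have the second form in (12), because some matching misses both $v$ and the corresponding set $B$. The patterns at $x$ therefore partition the star of $v$. Each part is a single edge, since two edges of a star lie in a common path factor. Hence $x$ has exactly one partner with pattern $\chi_{vu}$ for each $u\ne v$, and no other neighbours.

If that partner is good, its type is $u$ or $v$. In a path factor where $v$ is an end joined to $u$, the partner has degree 2, so its type is $u$. The partners thus match the treatments of any two types, with $O(\nu(X))$ exceptions. In particular, each type has $t/|\Gamma|+O(\nu(X))$ treatments.

Name the treatments by $\Gamma\times\Omega$, with $|\Omega|=t/|\Gamma|$, so that the first coordinate is the type with $O(\nu(X))$ exceptions. Extend the partner maps between correctly named treatments to permutations $\pi_{uv}=\pi_{vu}^{-1}$. Then $M_0(X)$ agrees with the resulting lift outside $O(\nu(X))$ rows.

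In the block of a listed triangle, three good treatments in one row are mutual partners. So each listed triangle closes at all but $O(\nu(X))$ points. By Step 1, the product around each polygon agrees with a conjugate of its word at all but $O(\nu(X))$ points. Changing one permutation on each polygon at that many points gives an $\Omega$-lift. This proves (E2), and Lemma 3 applies. ∎

**Proof of Theorem 4:** Algebraic numbers are computable, which gives (i). Each $\ell_m$ can be computed to any accuracy by complete search, and $\ell_m\ge\ell$ by Theorem 1. If $\ell_m-\ell\le Ce_m$ for some integer $C$, we could compute $\ell$ by searching for an $m$ with $Ce_m$ small. This proves (ii). If the supremum in (iii) were $\ell$, we could compute $\ell$ by waiting until a listed number and some $\ell_m$ were sufficiently close. ∎
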